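\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\pf}{\medskip\noindent\textit{Proof}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Global convergence of gradient descent on wide networks with geometric output weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network that averages many component networks with fixed, geometrically decaying weights. The components may be ReLU networks of any depth with any number of outputs. Fix any finite training set, convex analytic loss and positive penalty coefficient. We prove that from a suitably scaled random initialization, and beyond an almost surely finite width, the objective converges along every gradient trajectory to the optimal value of the infinite width convex problem. The same holds with high probability for SGD with small Robbins--Monro steps. For least squares and almost all labels, an i.i.d.\ initialization suffices. With equal weights, the conclusion can fail at every width.
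\end{abstract}

\section{Introduction}

Why gradient methods find global minima of wide neural networks is still only partly understood. Borkar and Pandit \cite{BP} study a network that averages $2N+1$ component networks with weights proportional to $\alpha^{|i|}$. From the convexifying effect of Minkowski sums, they argue that training becomes a convex problem as $N\uparrow\infty$ and $\alpha\uparrow1$, and they suggest that SGD may benefit already at a large finite width. Here we prove that gradient descent on this architecture solves the convex problem exactly, at finite width and for each fixed $\alpha\in(0,1)$. We work with a finite training set and homogeneous components, and we replace their compact parameter set by a norm penalty.

Much is known about the convex problem itself and about the absence of a duality gap \cite{Bach,HV,PE,ZSS}. In particular, Haeffele and Vidal \cite{HV} show for objectives like ours that a local minimum with a vanishing component is global. These results do not say where gradient descent goes. The general theory of SGD for nonsmooth networks gives only criticality \cite{DDKL,BoP}.

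Global convergence theorems need more structure. Those in the kernel regime \cite{Du} concern the unpenalized loss. So does the work of Caron et al.\ \cite{Caron}, which is closest to ours in allowing unequal output weights. It treats one hidden layer and requires the weights to retain a part with the kernel scaling. The mean field theorems of Chizat and Bach \cite{CB}, and their recent extension \cite{PPP}, assume that the infinite width flow converges. Other theorems add diffusion \cite{MMN}, keep injecting new neurons \cite{Wei}, or change the metric for smooth features \cite{Chizat}. For ReLU networks with equal weights, gradient flow can fail at every width \cite{BF}. We know of no earlier theorem in which plain gradient descent reaches the penalized optimum on arbitrary data, for deep ReLU components or even for single ReLU neurons.

The proof compares two energies. At any time, a few components have moved and the remaining tail is nearly frozen. A Minkowski sum argument gives a gradient inequality that is independent of the width. It forces the components that have moved to shed their excess energy quickly. A random geometric tail, on the other hand, is infinitely often close to a small multiple of an optimal network. By convexity of the loss, such a tail pushes the objective below any suboptimal limit.

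Section II fixes the notation and recalls some standard facts. Section III proves the gradient inequality, and Section IV the main result, Theorem \ref{main}. Section V treats the Least Mean Square criterion with i.i.d.\ initialization by a second argument. Section VI gives the counterexample for equal weights and states the limits of the results.

\section{Notation}

The following notation and assumptions are in force throughout. Norms are Euclidean.

\begin{enumerate}
\item The component networks are $f_\beta$, $\beta\in\R^p$. The vector $\phi(\beta)\in\R^m$ lists all outputs of $f_\beta$ on the training inputs. We assume that $\phi$ is locally Lipschitz and semialgebraic, and that for an integer $k\geq2$,
$$\phi(c\beta)=c^k\phi(\beta),\qquad c>0.$$
This holds for fully connected or convolutional (leaky) ReLU networks with $k$ layers of weights, with or without max pooling, when biases enter through a constant input coordinate. Put $\Phi(\beta):=(\phi(\beta),|\beta|^k)$.

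\item $J(\beta)\subset\R^{m\times p}$ is a generalized Jacobian of $\phi$. We require that $J$ be locally bounded, with nonempty convex values and a closed semialgebraic graph, and that $J(c\beta)=c^{k-1}J(\beta)$. We also require that along every absolutely continuous curve, for a.e.\ $t$,
\begin{equation}
\tfrac{d}{dt}\phi(\beta(t))=A\dot\beta(t)\quad\forall\,A\in J(\beta(t)).\label{chain}
\end{equation}
The Clarke Jacobian qualifies. So does the convex hull of the matrices that backpropagation can return for the networks above \cite{BoP}. For $A\in J(\beta)$ it follows that $\|A\|\leq C|\beta|^{k-1}$ and, on applying \eqref{chain} to a ray, that $A\beta=k\phi(\beta)$.

\item Fix $\alpha\in(0,1)$. For $1\leq N\leq\infty$ the output weights are those of \cite{BP},
$$w_i=K^\alpha_N(i):=C_N(\alpha)\alpha^{|i|},\qquad |i|\leq N,$$
normalized to have sum 1.

\item The loss $R:\R^m\to[0,\infty)$ is convex and real analytic, for example squared error or cross entropy with arbitrary labels. Fix $\lambda>0$. For $B=(\beta_i)_{|i|\leq N}$ let
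\begin{gather*}
(F,M):=\sum_iw_i\Phi(\beta_i),\qquad r:=\nabla R(F),\\
L(B):=R(F)+\lambda M.
\end{gather*}
We call $M_i:=w_i|\beta_i|^k$ the mass of component $i$. For $k=2$ the penalty is ordinary weight decay on the parameters $\sqrt{w_i}\beta_i$. The convex problem is
$$L^*:=\inf\{R(F)+\lambda M:(F,M)\in co(\Phi(\R^p))\},$$
where $co$ is the convex hull. No network of any width has $L<L^*$.

\item For $g\in\R^m$ let
\begin{align*}
U_g(\beta)&:=\langle g,\phi(\beta)\rangle+\lambda|\beta|^k,\\
\xi_g(\beta,A)&:=A^Tg+\lambda k|\beta|^{k-2}\beta,\quad A\in J(\beta).
\end{align*}
Then Euler's identity holds:
\begin{equation}
\langle\xi_g(\beta,A),\beta\rangle=kU_g(\beta).\label{euler}
\end{equation}

\item A \emph{trajectory} is a family of locally absolutely continuous curves $\beta_i(t)$, $t\geq0$, with $M$ locally bounded, such that for a.e.\ $t$ and some $A_i\in J(\beta_i)$,
\begin{equation}
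\dot\beta_i=-w_i\,\xi_r(\beta_i,A_i).\label{flow}
\end{equation}
This is the gradient flow of $L$. It need not be unique.

\item For $N<\infty$, \emph{SGD} is the recursion
$$\beta_i(n+1)=\beta_i(n)-a(n)w_i\,\xi_{\hat r_n}(\beta_i(n),A_i(n)).$$
Here $A_i(n)\in J(\beta_i(n))$ is determined by the past. Given the past, $\hat r_n$ has mean $r_n$, the value of $r$ at $B(n)$, and second moment at most $C(1+|r_n|^2)$. Minibatch sampling is of this form. The steps $a(n)>0$ are deterministic, with $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.

\item The initialization is
$$\beta_i(0)=\alpha^{-\kappa|i|}\zeta_i,\qquad 0\leq\kappa<1/k.$$
The $\zeta_i$, $i\in\mathbb Z$, are i.i.d.\ and bounded, and the support of their law contains a neighbourhood of $0$. An example is the uniform law on a centred cube, however small. The initial masses decay geometrically.
\end{enumerate}

The letter $C$ denotes constants that may change from line to line. They do not depend on $t$, $i$, or the auxiliary parameters of a proof, unless a subscript says so.

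We use the standard properties of semialgebraic and bounded subanalytic sets, including definable choice \cite{vdDM}. We also use curve selection and Puiseux's theorem with parameters, in the following form \cite{vdDM,Paw}.

\medskip
\begin{theorem}\label{tame}
(a) If $S$ is a bounded subanalytic set and $x\in\overline S$, there is an analytic arc $x(s)$ with $x(0)=x$ and $x(s)\in S$ for small $s>0$.

(b) Let $O\subset\R^m$ be an open ball and $h$ a bounded semialgebraic map on $O\times(0,1)$. There are a ball $O'\subset O$ and an integer $l\geq1$ such that $h(y,s^l)$, for $y\in O'$ and small $s>0$, extends analytically across $s=0$.
\end{theorem}
\medskip

Finally, we use the closure theorem for differential inclusions \cite{AC,BHS}. If the right hand side is locally bounded, with closed graph and convex values, then a locally uniform limit of solutions with vanishing perturbations is a solution.

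\section{Minkowski sums and a gradient inequality}

A \emph{configuration} $z$ is a finite list of pairs $(z_j,A_j)$ with $A_j\in J(z_j)$. We put $(F,M):=\sum_j\Phi(z_j)$ and define $L(z)$ and $r(z)$ as before. For $g\in\R^m$ let
$$\Theta_g(z):=\sum_j|z_j|\,|\xi_g(z_j,A_j)|.$$
A finite set $H$ of components of a trajectory gives a configuration, with $z_i=w_i^{1/k}\beta_i$ and the matrices of \eqref{flow} rescaled accordingly. If $g$ is the vector $r$ of the whole network, the value of $\Theta_g$ for this configuration is
$$\Theta_H:=\sum_{i\in H}|\beta_i|\,|\dot\beta_i|.$$

\begin{lemma}\label{cara}
For every configuration and every $g$, there is a configuration with $q:=m+2$ members and the same $F$, $M$ and $\Theta_g$. Moreover, $L^*$ is attained by a configuration with $q$ members.
\end{lemma}

\pf By homogeneity, the vectors $(\Phi(\beta),|\beta||\xi_g(\beta,A)|)$ form a cone in $\R^{m+2}$. By Carath\'eodory's theorem for cones, its $q$-fold Minkowski sum is its convex hull, and hence contains all longer sums. The same reasoning shows that $L^*$ is the infimum of $L$ over $q$ members. It is attained because $L\geq\lambda\sum_j|z_j|^k$.
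\epf

The Minkowski sum thus keeps track of the gradient as well as the output. This makes the next inequality uniform in the width and the weights. It is of the type introduced by Bochnak and \L ojasiewicz \cite{BL}. We shall need both the value $1/k$ of its constant and the small coefficient of its last term.

\medskip
\begin{theorem}\label{ineq}
Let $\ell\in\R$, $\epsilon>0$ and $c<\infty$. There is $\delta>0$ such that for all $|g|\leq c$ and all configurations with $L(z)\leq\ell+\delta$,
\begin{equation}
L(z)-\ell\leq\Big(\frac1k+\epsilon\Big)\Theta_g(z)+\epsilon|g-r(z)|.\label{BL}
\end{equation}
\end{theorem}

\pf By Lemma \ref{cara} we may take $q$ members. Consider the tuples $(g,(z_j,A_j,\Phi(z_j))_{j\leq q})$ with $|g|\leq c$ and $L(z)\leq\ell+1$ that violate \eqref{BL}. They form a bounded subanalytic set on which $L>\ell$. If no $\delta$ works, its closure contains a point with $L=\ell$. Take an arc to this point as in Theorem \ref{tame}(a).

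Along the arc, $h(s):=L(z(s))-\ell$ is analytic, is positive for $s>0$, and vanishes at $0$ to some order $e\geq1$. Write $\xi_j=\xi_g(z_j,A_j)$. By \eqref{chain}, as $s\downarrow0$,
$$(e+o(1))h=sh'=\sum_j\langle\xi_j,sz_j'\rangle+\langle r-g,sF'\rangle.$$
The last term is $o(1)|r-g|$, since $F$ is analytic in $s$.

Discard any $z_j$ that is identically zero. If $z_j$ vanishes to order $e_j\geq0$, then $|sz_j'|\leq(e_j+o(1))|z_j|$. When $ke_j>e$, the $j$th term is $O(|z_j|^k)=o(h)$. Otherwise it is at most $(e/k+o(1))|z_j||\xi_j|$. Dividing by $e$ gives \eqref{BL} for small $s$, a contradiction.
\epf

\section{Main result}

Along a trajectory let $D:=\sum_i|\dot\beta_i|^2$, and let
$$\tau(t):=\int_0^t\sqrt D$$
be the arc length. We first record the basic estimates.

\medskip
\begin{lemma}\label{energy}
We have $\dot L=-D$ a.e. Uniformly in $N\leq\infty$ and $t\geq0$, the quantities $M$, $r$ and $\dot r$ are bounded, and
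\begin{equation}
|\dot\beta_i|\leq Cw_i^{2/k}|\beta_i|.\label{speed}
\end{equation}
\end{lemma}

\pf On an interval where $M$ is bounded, so are $F$ and $r$. There
$$|\dot\beta_i|\leq Cw_i|\beta_i|^{k-1}=Cw_i^{2/k}M_i^{1-2/k}|\beta_i|.$$
This gives \eqref{speed} and $|\frac d{dt}w_i\Phi(\beta_i)|\leq Cw_i^{2/k}$. We may therefore differentiate $(F,M)$ term by term, and \eqref{chain} gives $\dot L=-D$. Thus $\lambda M\leq L(B(0))$, which is bounded uniformly in $N$. All the constants are therefore uniform.
\epf

In the next three lemmas $N=\infty$. Given a trajectory, put
$$\ell:=\lim_{t\to\infty}L,\qquad E:=L-\ell\geq0.$$
For a finite set $H$ of indices, the \emph{head}, let $|\beta_H|^2:=\sum_{i\in H}|\beta_i|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Theta_H\leq(|\beta_H(0)|+\tau)\sqrt D.\label{CS}
\end{equation}
The contribution of the \emph{tail} is $(\bar F,\bar M):=\sum_{i\notin H}w_i\Phi(\beta_i)$.

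\medskip
\begin{lemma}\label{split}
For each $\epsilon>0$ there are $t_0$ and $\delta>0$ such that for a.e.\ $t\geq t_0$ and every head with $\bar M\leq\delta$,
\begin{equation}
E\leq\Big(\frac1k+\epsilon\Big)\Theta_H+\langle r,\bar F\rangle+(\lambda+\epsilon)\bar M.\label{master}
\end{equation}
\end{lemma}

\pf Let $z$ be the configuration of the head. Then $|L(z)-L|+|r(z)-r|\leq C\bar M$. For large $t$ and small $\bar M$, Theorem \ref{ineq}, applied with $g=r$ and a smaller $\epsilon$, gives
$$L(z)-\ell\leq(1/k+\epsilon)\Theta_H+\epsilon\bar M.$$
By convexity of $R$, also $L-L(z)\leq\langle r,\bar F\rangle+\lambda\bar M$. Add the two inequalities.
\epf

Now assume $\frac1{2k}<\kappa<\frac1k$. Put $b:=\alpha^{-\kappa}>1$ and $\nu:=1/\kappa-k$. Then $0<\nu<k$, $\beta_i(0)=b^{|i|}\zeta_i$, and
\begin{equation}
w_i\Phi(\beta_i)=C_\infty(\alpha)\,b^{-\nu|i|}\,\Phi(b^{-|i|}\beta_i).\label{scale}
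\end{equation}
Fix numbers $k_1,k_2$ with $\nu<k_2<k_1<k$.

\medskip
\begin{lemma}\label{decay}
Along each trajectory, $E\tau^\nu$ is bounded.
\end{lemma}

\pf At time $t$ take $H=\{i:b^{|i|}\leq\theta\tau\}$, so that $|\beta_H(0)|\leq C\theta\tau$. Fix $\theta>0$ so small that \eqref{CS} gives $\Theta_H\leq(k_1/k_2)\tau\sqrt D$. For $i\notin H$ we have $|b^{-|i|}\beta_i|\leq|\zeta_i|+1/\theta$. Hence $\bar M\leq C\tau^{-\nu}$ by \eqref{scale}.

Apply Lemma \ref{split} with $1/k+\epsilon=1/k_1$. Once $t$ and $\tau$ exceed fixed thresholds,
$$k_2E\leq\tau\sqrt D+C\tau^{-\nu}.$$
Since $\dot E=-\dot\tau\sqrt D$, we get
\begin{align*}
\frac d{dt}(E\tau^{k_2})&=\tau^{k_2-1}\dot\tau\,(k_2E-\tau\sqrt D)\\
&\leq C\tau^{k_2-1-\nu}\dot\tau.
\end{align*}
As $k_2>\nu$, integration gives the claim beyond the thresholds. Before them, both $E$ and $\tau$ are bounded.
\epf

\begin{lemma}\label{infinite}
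For almost every initialization, every trajectory has $\ell=L^*$.
\end{lemma}

\pf \emph{Step 1: copies of the optimum in the tail.} Let $z_1,\dots,z_q$ be an optimal configuration, with sum $(F^*,M^*)$. Choose $c_0>0$ so small that the points $\zeta^*_j:=c_0b^{\nu j/k}z_j$ lie in the support of the law of $\zeta_0$. For an integer $G\geq q$, call an index $n>G$ \emph{$G$-good} if
\begin{itemize}
\item $|\zeta_{n+j}-\zeta^*_j|\leq b^{-G}$ for $1\leq j\leq q$, and
\item $|\zeta_i|\leq b^{-G}$ for every other $i$ with $\big||i|-n\big|\leq G$.
\end{itemize}
For $n=3G,6G,\dots$ these events are independent and have the same positive probability. Almost surely, therefore, there are infinitely many $G$-good indices for every $G$. Fix such an initialization. Suppose that some trajectory has $\Delta:=\ell-L^*>0$.

Let $n$ be $G$-good and let
$$H=\{i:|i|\leq n\},\qquad\mu:=C_\infty(\alpha)c_0^kb^{-\nu n}.$$
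Then
\begin{equation}
|\beta_H(0)|\leq Cb^{n-G}.\label{gap}
\end{equation}
Let $0<\eta<1$. While $\tau\leq\eta b^n$, each tail component satisfies $|b^{-|i|}\beta_i-\zeta_i|\leq\eta$. By \eqref{scale} and the choice of the $\zeta^*_j$,
\begin{equation}
|(\bar F,\bar M)-\mu(F^*,M^*)|\leq C\mu(\eta+b^{-G}+b^{-\nu G}).\label{copy}
\end{equation}
In particular $\bar M\leq C\mu$.

\emph{Step 2: the tail has negative energy.} Convexity of $R$ and \eqref{euler} give
\begin{align*}
\langle r,F^*\rangle+\lambda M^*&\leq L^*-L+\sum_iw_iU_r(\beta_i)\\
&\leq-\Delta+\Theta_H/k+C\bar M.
\end{align*}
Together with \eqref{copy}, this shows that the tail terms in \eqref{master} add up to at most
$$\mu\Big(-\Delta+\frac{\Theta_H}k+C(\mu+\epsilon+\eta+b^{-G}+b^{-\nu G})\Big).$$
Fix $\epsilon$ and $\eta$ with $1/k+2\epsilon\leq1/k_1$ and $C(\epsilon+\eta)\leq\Delta/4$, and take $t_0$ from Lemma \ref{split}. For all large $G$ and all large $G$-good $n$, we obtain
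\begin{equation}
E+\frac{\mu\Delta}2\leq\frac{\Theta_H}{k_1}\label{negative}
\end{equation}
for a.e.\ $t\geq t_0$ with $\tau\leq\tau_2:=\eta b^n$. By \eqref{CS}, $\dot\tau$ is bounded away from zero at these times. Hence $\tau$ reaches $\tau_2$.

\emph{Step 3: comparison.} By \eqref{CS} and \eqref{gap}, there is a constant $C_0$, independent of $G$ and $n$, such that $\Theta_H\leq(k_1/k_2)\tau\sqrt D$ whenever $\tau\geq\tau_1:=C_0b^{n-G}$. Take $G$, and then $n$, so large that $\tau(t_0)<\tau_1<\tau_2$. For $\tau_1\leq\tau\leq\tau_2$, \eqref{negative} gives
$$k_2(E+\mu\Delta/2)\leq\tau\sqrt D.$$
By the computation in Lemma \ref{decay}, $(E+\mu\Delta/2)\tau^{k_2}$ is nonincreasing there. Use $E\geq0$ at $\tau_2$ and Lemma \ref{decay} at $\tau_1$ to get
$$\frac{\mu\Delta}2\,\tau_2^{k_2}\leq\Big(C\tau_1^{-\nu}+\frac{\mu\Delta}2\Big)\tau_1^{k_2}.$$
After division by $b^{n(k_2-\nu)}$, this implies
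$$\Delta\,\eta^{k_2}\leq Cb^{-G(k_2-\nu)},$$
with $C$ independent of $G$ and $n$. This is false for large $G$.
\epf

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$, $\lambda>0$ and $\frac1{2k}<\kappa<\frac1k$. For almost every initialization there is $N_0<\infty$ with the following properties.

(a) For $N_0\leq N\leq\infty$, every trajectory satisfies $L(B(t))\to L^*$. If $N$ is finite, then $L(B(t))-L^*=O(1/t)$.

(b) For each finite $N\geq N_0$ there is $\Gamma<\infty$, independent of the step sizes, such that SGD from this initialization satisfies
$$P\big(L(B(n))\to L^*\big)\geq1-\Gamma\sum_na(n)^2.$$
\end{theorem}

\pf (a) Apply Theorem \ref{ineq} with $\ell=L^*$, $\epsilon=1/2$ and $g=r(z)$, which is bounded on $\{L\leq L^*+1\}$. We get $\delta_0>0$ such that $L(z)-L^*\leq\Theta_{r(z)}(z)$ whenever $L(z)\leq L^*+\delta_0$. For finite $N$, trajectories are bounded. So once a trajectory has $L\leq L^*+\delta_0$, it satisfies $\dot L\leq-c(L-L^*)^2$ for some $c>0$. This gives $L-L^*=O(1/t)$.

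If no $N_0$ exists, there are consequently trajectories with $N\to\infty$ along which $L>L^*+\delta_0$ for all time. By \eqref{speed} and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly in each coordinate. The bound $M_i(t)\leq e^{Ct}M_i(0)$ controls the tails uniformly, so $F$, $M$ and $r$ converge too. By the closure theorem, the limit is a trajectory for $N=\infty$. It has $L\geq L^*+\delta_0$ for all time, contrary to Lemma \ref{infinite}. (The same passage to the limit shows that trajectories exist for $N=\infty$.)

(b) We use a lock-in argument in the manner of \cite{Borkar}. Let
$$Q:=\{B(0)\}\cup\{L\leq L^*+\delta_0\},$$
a compact set. Trajectories from $Q$ have $L\to L^*$ and stay in a compact sublevel set. Let $Q'$ be a compact neighbourhood of that sublevel set. Write the SGD increment as $a(n)(h_n+Z_{n+1})$, where $h_n$ is its mean velocity and $Z_{n+1}$ is a martingale difference. The martingale
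$$S_n:=\sum_{j<n}a(j)Z_{j+1}I\{B(j)\in Q'\}$$
converges a.s., and $\mathbb E\sup_n|S_n|^2\leq C\sum_na(n)^2$.

Let $0<\epsilon\leq\delta_0/2$. There is $T\geq1$ such that all trajectories from $Q$ have $L\leq L^*+\epsilon$ from time $T$ on. Otherwise a limit of such trajectories would have $L\geq L^*+\epsilon$ forever.

Next, there is $\varrho(\epsilon)\in(0,1)$ with the following property. Suppose that $B(n)\in Q$ and
\begin{equation}
a(j)+|S_j-S_l|\leq\varrho(\epsilon)\quad\forall\,j,l\geq n.\label{quiet}
\end{equation}
Then $L(B(j))\leq L^*+2\epsilon$ whenever $T\leq\sum_{l=n}^{j-1}a(l)\leq3T$. If not, take violating sequences with $\varrho\to0$. Their linear interpolations, stopped on leaving $Q'$, have a uniform limit point. By the closure theorem it is a trajectory from $Q$. The stopping is therefore eventually inactive, and the limit contradicts the choice of $T$.

The iterates $B(j)$ just described lie in $Q$, so we may restart from the first of them. By induction, $L(B(j))\leq L^*+2\epsilon$ for all large $j$.

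For $n=0$ and $\epsilon=\delta_0/2$, condition \eqref{quiet} fails with probability at most $\Gamma\sum_na(n)^2$ for a suitable $\Gamma$. When it holds, the iterates eventually remain in $Q$. Almost surely, \eqref{quiet} also holds for each smaller $\epsilon$ once $n$ is large. The claim follows.
\epf

\section{The Least Mean Square criterion}

Let $R(F)=\frac12|F-y|^2$, where $y\in\R^m$ is the vector of labels, so that $r=F-y$. We show that for almost all $y$ one may take $\kappa=0$, that is, initialize all components with the same law.

Write $\Theta(z):=\Theta_{r(z)}(z)$ and call $z$ \emph{critical} if $\Theta(z)=0$. Let $z^0$ be critical, with $\ell=L(z^0)$ and $g=r(z^0)$. By \eqref{euler}, $U_g$ vanishes at its members. Expanding the square then gives, for every configuration,
\begin{equation}
L(z)-\ell=\frac12|r(z)-g|^2+\sum_jU_g(z_j).\label{expand}
\end{equation}

\begin{lemma}\label{generic}
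There is a semialgebraic set $\mathcal Y\subset\R^m$ of measure zero such that the following holds for $y\notin\mathcal Y$. For every critical $z^0$ there is $\epsilon>0$ such that all configurations with $|L(z)-L(z^0)|\leq\epsilon$ satisfy
$$\epsilon|r(z)-r(z^0)|\leq\Theta(z).$$
\end{lemma}

\pf By Lemma \ref{cara} we may take $q$ members. The set $\mathcal Y$ of labels for which the claim fails is then semialgebraic, so it suffices to show that it contains no ball.

Suppose it does. On that ball, choose semialgebraically a critical $z^0(y)$ for which the claim fails, with value $\ell(y)$ and residual $g(y)$. For $0<\epsilon<1$, choose in the same way $z(y,\epsilon)$ with
\begin{equation}
|h|\leq\epsilon,\qquad\Theta(z)<\epsilon|r(z)-g(y)|,\label{bad}
\end{equation}
where $h:=L(z)-\ell(y)$. On a smaller ball all these are bounded.

Apply Theorem \ref{tame}(b), with $\epsilon=s^l$, to $h$, to the coordinates of both configurations, and to the values of $\Phi$ at their members. After shrinking the ball again, each of these scalar functions $u$ is either zero or a power of $s$ times a nonvanishing analytic function. Thus at a fixed $y$, as $s\downarrow0$,
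$$|\nabla_yu|+|s\partial_su|\leq C|u|.$$
Since $h$ vanishes at $s=0$, we also have $|h|\leq C|s\partial_sh|$.

Put $\xi_j=\xi_{r(z)}(z_j,A_j)$. Criticality of $z^0$ and \eqref{chain} give $\nabla\ell=-g$. Therefore
\begin{align*}
s\partial_sh&=\sum_j\langle\xi_j,s\partial_sz_j\rangle,\\
\nabla_yh&=g-r(z)+\sum_j(\partial_yz_j)^T\xi_j.
\end{align*}
The first line gives $|h|\leq C\Theta(z)$. The second then gives $|r(z)-g|\leq C\Theta(z)$. This contradicts \eqref{bad} for small $s$.
\epf

The next fact is a weak form of \L ojasiewicz's gradient inequality.

\medskip
\begin{lemma}\label{sphere}
Given $g$ and $\epsilon>0$, there is $\delta>0$ such that $|u|=1$ and $|U_g(u)|\leq2\delta$ imply $|U_g(u)|\leq\epsilon|\xi_g(u,A)|$ for all $A\in J(u)$.
\end{lemma}

\pf Otherwise Theorem \ref{tame}(a) gives an arc of violations along which $v=U_g(u)$ is analytic, zero at $s=0$, and nonzero for $s>0$. By \eqref{chain}, $|v'|\leq C|\xi_g|\leq C|v|/\epsilon$. This is impossible, since $v'/v$ is unbounded near $0$.
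\epf

\begin{theorem}\label{lms}
For the Least Mean Square criterion with $y\notin\mathcal Y$, the conclusions of Theorem \ref{main} hold with $\kappa=0$.
\end{theorem}

\pf The proof of Theorem \ref{main} used the lower bound on $\kappa$ only through Lemma \ref{infinite}. So let $N=\infty$ and fix a trajectory, with $\ell$ and $E$ as before. We must show that $\ell=L^*$. Almost surely, every nonempty open cone contains infinitely many $\zeta_i$, and we assume this. By \eqref{speed}, a component is either always zero or never zero. We ignore those of the first kind.

\emph{Step 1: a candidate limit for $r$.} Choose $n(t)=C\log(2+t)$ so that $w_i^{2/k}\leq(2+t)^{-2}$ for $|i|>n(t)$. By \eqref{speed}, these components have total mass at most $C(2+t)^{-2}$ up to time $t$. Put
$$\Theta:=\sum_i|\beta_i||\dot\beta_i|,\qquad W:=\tau+\sqrt{\log(2+t)}.$$
Then \eqref{CS} gives
\begin{equation}
\Theta\leq CW\sqrt D+C(2+t)^{-2}.\label{theta}
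\end{equation}
Since $\int_0^\infty D<\infty$, we have $W^2=o(t)$. Hence $\int_0^\infty\Theta^2/(2+t)<\infty$, and $\Theta\to0$ along a sequence of times.

At these times, truncate the network to larger and larger heads and apply Lemma \ref{cara}. A limit point of the resulting configurations is critical and has value $\ell$. Let $g$ be its residual. Applying Lemma \ref{generic} to heads that increase to $\mathbb Z$, we obtain
\begin{equation}
|r-g|\leq C\Theta\quad\text{for a.e.\ large }t.\label{error}
\end{equation}

\emph{Step 2: polar coordinates.} Write $\beta_i=\rho_iu_i$ with $|u_i|=1$, and put $\sigma_i=w_i\rho_i^{k-2}$ and $v_i=U_g(u_i)$. Rescale the matrix in \eqref{flow} so that $A_i\in J(u_i)$. Let $\xi_i=\xi_g(u_i,A_i)$, and let $\xi_i^\perp$ be its part orthogonal to $u_i$. Put $\omega_i=A_i^T(r-g)$, so that $|\omega_i|\leq C|r-g|$. By \eqref{chain}, \eqref{euler} and \eqref{flow},
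\begin{equation}
\begin{split}
\dot\rho_i&=-\sigma_i\rho_i\,(kv_i+\langle\omega_i,u_i\rangle),\\
\dot v_i&=-\sigma_i\,(|\xi_i^\perp|^2+\langle\xi_i^\perp,\omega_i\rangle).
\end{split}\label{polar}
\end{equation}
Take $\epsilon>0$ and the corresponding $\delta$ from Lemma \ref{sphere}. Since $\sigma_i\rho_i^2=M_i$, completing squares gives
$$\frac d{dt}\big[\rho_i^2(v_i-\delta)^+\big]\leq-2k\delta M_i(v_i-\delta)^++M_i|\omega_i|^2.$$
Integrate this for $|i|\leq n(T)$, and use the mass bound of Step 1 for the other indices. With \eqref{error}, we find
\begin{equation}
\int_0^T\!\sum_iM_i(v_i-\delta)^+\leq C_\epsilon\Big(\log(2+T)+\!\int_0^T\!\Theta^2\Big).\label{positive}
\end{equation}

\emph{Step 3: $r\to g$.} By \eqref{expand}, $E=\frac12|r-g|^2+\sum_iM_iv_i$. Lemma \ref{sphere} gives $v_i\leq\epsilon|\xi_i|+2(v_i-\delta)^+$. Also $\sum_iM_i|\xi_i|\leq\Theta+C|r-g|$. Integration by parts, \eqref{error} and \eqref{positive} now yield
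\begin{align*}
\int_0^TtD\leq\int_0^TE\leq{}&C\epsilon\int_0^T\Theta+C_\epsilon\int_0^T\Theta^2\\
&+C_\epsilon\log(2+T).
\end{align*}
By \eqref{theta}, $\int_0^T\Theta\leq CW(T)^2$. By \eqref{theta} and $W^2=o(t)$, the term with $\Theta^2$ is at most $\frac12\int_0^TtD+C_\epsilon$. Thus
\begin{equation}
\int_0^TtD\leq C\epsilon\,\tau(T)^2+C_\epsilon\log(2+T).\label{hardy}
\end{equation}
Fix $\epsilon$ with $C\epsilon\leq10^{-2}$. By the Cauchy--Schwarz inequality, $(\tau(2T)-\tau(T))^2\leq\int_0^{2T}tD$. Hence
$$\tau(2T)\leq\tfrac{10}9\,\tau(T)+C\sqrt{\log(2+T)}.$$
As $10/9<2^{1/6}$, we get $W(T)=O(T^{1/6})$. By \eqref{hardy},
$$\int_T^{2T}W^2D=O(T^{-1/3}).$$
So $\int_0^\infty|r-g|^2<\infty$ by \eqref{theta} and \eqref{error}. Since $\dot r$ is bounded, $r\to g$.

\emph{Step 4: optimality.} If $U_g\geq0$ everywhere, then \eqref{expand} gives $\ell=L^*$. Otherwise we use an escape region, as in \cite{CB}. Take $\delta$ from Lemma \ref{sphere} for $\epsilon=1/(2k)$, so small that $\min_{|u|=1}U_g(u)<-3\delta$. Choose $t_1$ such that $|\omega_i|\leq\delta$ for all $i$ and all $t\geq t_1$.

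Infinitely many $i$ have $v_i(0)<-3\delta$. By \eqref{speed}, one of them has $v_i(t_1)<-2\delta$. In the band $-2\delta\leq v_i\leq-\delta$ we have
$$|\xi_i^\perp|\geq|\xi_i|-k|v_i|\geq k\delta,$$
so $\dot v_i\leq0$ there after time $t_1$. Hence $v_i\leq-2\delta$ for all $t\geq t_1$. By \eqref{polar}, $\dot\rho_i\geq\delta w_i\rho_i^{k-1}$. This makes $M$ unbounded, contrary to Lemma \ref{energy}.
\epf

\begin{remark}
Reaching $L^*$ has a statistical consequence. Let $y=F^\circ+\chi$, where $F^\circ$ is the output of a network of mass $M^\circ$ and the noise $\chi$ has a density. Then $y\notin\mathcal Y$ a.s. On the event $\max_{|u|=1}|\langle\chi,\phi(u)\rangle|\leq\lambda$, the usual lasso comparison with $F^\circ$ gives, whenever $L\to L^*$,
\begin{align*}
\tfrac12|F-F^\circ|^2&\leq\langle\chi,F-F^\circ\rangle+\lambda(M^\circ-M)+o(1)\\
&\leq2\lambda M^\circ+o(1).
\end{align*}
Take scalar fully connected ReLU components, inputs in the unit ball, and independent bounded symmetric noise. The above maximum then has mean $O(\sqrt m)$, whatever the layer widths \cite{GRS}. With $\lambda$ a large multiple of $\sqrt m$, the mean square error at the $m$ inputs is $O(M^\circ/\sqrt m)$ with high probability.
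\end{remark}

\section{Concluding remarks}

In \cite{BP}, geometric and equal weights are related by a Tauberian theorem. For training they behave differently, as the following example shows. Its mechanism, the collapse of all directions in finite time, is the one found in \cite{BF}.

Let $p=m=k=2$, $h(\beta)=(|\beta^1|-|\beta^2|)|\beta|$ and $\phi=(h^+,h)$, with the Clarke Jacobian. Take the Least Mean Square criterion with $\lambda=1/2$ and $y$ near $(3,1)$. Let all weights equal $w=1/(2N+1)$. Start with all $\beta_i^1\neq0$ and with $M(0)$ below a small absolute constant.

Since $\dot M\leq CwM$, both coordinates of $r$ stay below $-1/2$ up to time $\pi/w$. While the angle $\vartheta_i=\arctan|\beta_i^2/\beta_i^1|$ is positive, it obeys
$$\dot\vartheta_i=w(c_ir_1+r_2)(\sin\vartheta_i+\cos\vartheta_i),$$
where $c_i\in[0,1]$ and $c_i=1$ for $\vartheta_i<\pi/4$. So all angles vanish by time $\pi/w$. They remain zero while $r_1+r_2<0$. During that time $F=(M,M)$ and
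$$\dot M=-4wM(2M-y_1-y_2+\lambda),$$
which keeps $r_1+r_2\leq-\lambda$ forever. The limiting residual $g$ satisfies
$$U_g((0,1))=(3\lambda+y_2-y_1)/2<0.$$
Adding a small component in the direction $(0,1)$ would lower the objective. Thus $\lim L>L^*$ at every width, on an open set of labels.

Our theorems give no explicit bound on $N_0$ or on the training time. Polynomial bounds on both should not be expected, because penalized training is NP-hard already for two layer ReLU networks \cite{WP}. The proofs use the finiteness of the training set and the positivity of $\lambda$. We do not know whether the exceptional set $\mathcal Y$ can be removed from Theorem \ref{lms}.

\end{document}
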